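# An Optimal RIP Bound for Natural Thresholding Pursuit and a Nearly Optimal Bound for Natural Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo introduced natural thresholding (NT) and natural thresholding pursuit (NTP) for sparse signal recovery. Assuming that the regularized objective is concave, they stated the recovery conditions $\delta_{3k}<0.4712$ for NT and $\delta_{3k}<2/(3+\sqrt5)\approx0.382$ for NTP. We determine the best possible condition for NTP under that assumption. It is $\delta_{3k}<\delta^*\approx0.5262$, where $\delta^*$ solves an explicit scalar equation. Above $\delta^*$, both algorithms can stall at a wrong support, even when started from zero with exact data. For NT we prove stable linear convergence under $\delta_{3k}<0.507$, which is within $0.02$ of optimal. The results hold for any number of inner iterations. For quadratic regularizations, we also replace concavity by a dimension-free condition on the regularization parameter, and we treat steplengths other than one.

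## I. Introduction

A basic task in compressed sensing is to reconstruct a sparse or compressible signal $x\in\mathbb R^n$ from $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m\ll n$ and $\nu$ is noise. Thresholding methods approach this task through the problem
$$\min_v\{\|y-Av\|_2^2:\ \|v\|_0\le k\}.$$
Their guarantees are usually expressed through the restricted isometry property (RIP) [2], [3]. The constant $\delta_j$ is the smallest $\delta\ge0$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $j$-sparse $v$.

Iterative hard thresholding (IHT) [4] succeeds if $\delta_{3k}<(\sqrt5-1)/2$ [6], and hard thresholding pursuit (HTP) succeeds if $\delta_{3k}<1/\sqrt3$ [5]. A recent extension to scaled gradients is given in [11]. These methods select entries by magnitude alone. Optimal $k$-thresholding [8], [9] selects them by minimizing the residual, at a much higher cost. Zhao and Luo [1] linearized a regularized form of that selection problem. This gave the inexpensive algorithms NT and NTP, together with their versions NT$_q$ and NTP$_q$ with $q$ inner iterations.

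The closest earlier results are Theorems III.4 and III.6 of [1], and we know of no later improvement of their conditions. Their proofs pass from the error to the residual and back in every iteration, which costs a factor $\sqrt{(1+\delta_{2k})/(1-\delta_{2k})}$. The analysis of stochastic NT in [10] contains the same factor.

The stated constant $0.4712$ also needs a comment. It is the root of $\omega\gamma^3+\omega\gamma^2+\gamma=1$, where $\omega=(\sqrt5+1)/2$. However, squaring the underlying requirement $\omega\gamma\sqrt{(1+\gamma)/(1-\gamma)}<1$ produces $\omega^2$ in place of $\omega$. The argument in the arXiv version of [1] therefore reaches only about $0.403$.

We avoid the repeated conversion by using a potential function built on the residual. Our contributions are the following.

- (i) We prove stable linear convergence of NT$_q$ for $\delta_{3k}<0.507$, and of NTP$_q$ for $\delta_{3k}<\delta^*\approx0.5262$.
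- (ii) We show that no constant larger than $\delta^*$ is valid for either algorithm under the hypotheses of [1].
- (iii) We give guarantees without concavity and with other steplengths. Both questions were left open in [1].

| Algorithms | Bound on $\delta_{3k}$ in [1] | New bound | Best possible bound |
|---|---|---|---|
| NT, NT$_q$ | $0.4712$ (as stated) | $0.507$ | between $0.507$ and $\delta^*$ |
| NTP, NTP$_q$ | $0.382$ | $\delta^*\approx0.5262$ | exactly $\delta^*$ |

Several general ideas are borrowed. Certifying convergence by a weighted sum of quadratic inequalities is standard; see, e.g., [12]. Fixed points of IHT were analyzed in [13]. Rank-one perturbations of a multiple of the identity were used for extremal RIP examples in [14].

Section II recalls the algorithms. Section III proves the guarantees, and Section IV shows that $\delta^*$ cannot be increased. Section V discusses the regularization and the steplength.

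*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the entrywise product, and $e_i$ for the $i$th coordinate vector. For an index set $S$, its complement is $\overline S$ and its indicator is $1_S$, and $v_S=v\otimes1_S$. The set $L_k(v)$ indexes $k$ largest magnitudes of $v$, and $\mathcal H_k(v)=v_{L_k(v)}$. Ties may be broken arbitrarily throughout.

## II. Natural Thresholding Algorithms

### A. The algorithms

Following [1], a *binary regularization* is a function $\phi$ that is positive and continuously differentiable near $[0,1]^n$, and whose minimizers over $[0,1]^n$ are exactly the binary vectors. An example is
$$\phi(w)=\sum_{i=1}^n\pi_i\left(w_i+\tfrac12\right)\left(\tfrac32-w_i\right)\tag{1}$$
with weights $\pi_i>0$. Both $\phi$ and the parameter $\alpha>0$ below may change from one outer iteration to the next.

**NT$_q$ and NTP$_q$ algorithms** [1]. Given $x^{(p)}$, perform the following steps.

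- **S1.** Set $u^{(p)}=x^{(p)}+\lambda A^T(y-Ax^{(p)})$, and define
$$f(w)=\|y-A(u^{(p)}\otimes w)\|^2,\qquad g_\alpha=f+\alpha\phi.$$
Start from the indicator $w^-$ of $L_k(u^{(p)})$. An inner iteration replaces the current $w$ by the indicator of the $k$ smallest entries of $\nabla g_\alpha(w)$. Let $w^+$ be the result of at least one and at most $q$ inner iterations.
- **S2.** Let $\Lambda_{p+1}=\operatorname{supp}(u^{(p)}\otimes w^+)$. For NT$_q$, set $x^{(p+1)}=u^{(p)}\otimes w^+$. For NTP$_q$, let $x^{(p+1)}$ minimize $\|y-Av\|$ over vectors supported in $\Lambda_{p+1}$.

NT and NTP correspond to $q=1$. If $x^{(0)}=0$, we put $p_0=0$ and $\Lambda_0=\emptyset$. For any other initial point, we put $p_0=1$.

### B. The residual property

An inner iteration $w\to w'$ satisfies $\nabla g_\alpha(w)^T(w'-w)\le0$. If $g_\alpha$ is concave, it follows that $g_\alpha(w')\le g_\alpha(w)$. Since $\phi$ is constant on binary vectors, we obtain
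$$\|y-Ax^{(p+1)}\|\le\|y-A\mathcal H_k(u^{(p)})\|\quad\text{for all }p.\tag{P}$$
This observation is Lemma III.2 of [1]. It is the only consequence of concavity that our guarantees use.

## III. Guaranteed Performance and Stability

In this section $\lambda=1$, as in [1]. We write
$$S=L_k(x),\quad \nu'=Ax_{\overline S}+\nu,\quad \zeta=A^T\nu',\quad \delta=\delta_{3k},\quad \varepsilon=\sqrt{1+\delta}\,\|\nu'\|.$$

**Lemma III.1** ([2, Lemmas 6.16 and 6.20]). *If $|\Omega\cup\operatorname{supp}(v)|\le3k$, then $\|[(I-A^TA)v]_\Omega\|\le\delta\|v\|$. If $|\Omega|\le3k$, then $\|\zeta_\Omega\|\le\varepsilon$.*

We first study a single step. Let $v$ be supported in a set $\Lambda$ with $|\Lambda|\le k$. Let $u=v+A^T(y-Av)$, and let $J$ index $k$ largest magnitudes of $u$. Define
$$h=v-x_S,\qquad d=u-x_S,\qquad z=u_J-x_S,\qquad \vartheta=\delta\|h\|+\varepsilon.$$
Since $d=(I-A^TA)h+\zeta$, Lemma III.1 gives
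$$\|d_\Omega\|\le\vartheta\quad\text{whenever }|\Omega\cup S\cup\Lambda|\le3k.\tag{2}$$
We measure the residual by
$$R(v)=\|y-Av\|^2-\|\nu'\|^2=\|Ah\|^2-2\zeta^Th.$$
For parameters $\gamma,t,\mu$, consider the quadratic form in three scalars
$$Q(h,d,z)=(1+\gamma)(z^2-h^2)+\big((1+t^2)h-2tz\big)(\gamma h+d)+\mu(\gamma^2h^2-d^2).$$
The next lemma reduces the analysis to individual coordinates.

**Lemma III.2.** *Let $\delta\le\gamma\le0.53$, $t\in[1/2,1]$ and $\mu,\beta,c\ge0$. Suppose that every $i\in\Omega:=S\cup\Lambda\cup J$ satisfies*
$$Q(h_i,d_i,z_i)+c\big(\gamma^2-1_\Lambda(i)\big)h_i^2\le\beta\big(1_S(i)-1_J(i)\big)u_i^2.\tag{3}$$
*Then*
$$R(u_J)-R(v)\le c\|h_\Lambda\|^2-(\mu+c)\gamma^2\|h\|^2+\mu\vartheta^2+2\varepsilon\|h\|+2\varepsilon^2.\tag{4}$$

*Proof.* Let $N=(1+\gamma)I-A^TA$. The vector $z-th$ is supported in $\Omega$, and $|\Omega|\le3k$. Hence $(z-th)^TN(z-th)\ge0$, which rearranges to
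$$\|Az\|^2-\|Ah\|^2\le(1+\gamma)(\|z\|^2-\|h\|^2)+\big((1+t^2)h-2tz\big)^TNh.$$
Substituting $Nh=\gamma h+d-\zeta$ and using (2) gives
$$R(u_J)-R(v)\le\sum_{i\in\Omega}Q(h_i,d_i,z_i)+\mu(\vartheta^2-\gamma^2\|h\|^2)+\zeta^T\big((1-t^2)h-2(1-t)z\big).$$
By the choice of $J$, we have $\|u_S\|\le\|u_J\|$. Summing (3) therefore bounds the first term by $c\|h_\Lambda\|^2-c\gamma^2\|h\|^2$.

For the last term, note that $z=d_{S\cup J}-u_{S\setminus J}$ and $\|u_{S\setminus J}\|\le\|u_{J\setminus S}\|=\|d_{J\setminus S}\|$. Thus $\|z\|\le2\vartheta$, and the last term is at most
$$\varepsilon\left(\tfrac34\|h\|+2\vartheta\right)\le2\varepsilon\|h\|+2\varepsilon^2.\qquad\square$$

**Lemma III.3.** *Let the parameters of Lemma III.2 also satisfy $\delta<\gamma$, $c\le0.28$ and $2\le\mu+c\le3.2$. Consider NT$_q$, or consider NTP$_q$ with $c=0$. Suppose that (P) holds, and that (3) holds at $(v,\Lambda,J)=(x^{(p)},\Lambda_p,L_k(u^{(p)}))$ for all $p\ge p_0$. Then, with $a=\gamma^2-\delta^2$,*
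$$\|x^{(p)}-x_S\|\le3\left(1-\frac a2\right)^{(p-p_0)/2}\|x^{(p_0)}-x_S\|+\frac{10\,\varepsilon}{a},\qquad p\ge p_0.\tag{5}$$

*Proof.* Write $h=x^{(p)}-x_S$, and define the potential
$$V_p=R(x^{(p)})+c\|h_{\Lambda_p}\|^2+5\varepsilon^2.$$
The quantity $2\varepsilon\|h\|$ is bounded both by $\|h\|^2/5+5\varepsilon^2$ and by $\|h\|^2/6+6\varepsilon^2$. Since $\delta\le0.53$, it follows that
$$\tfrac14\|h\|^2\le V_p\le2\|h\|^2+11\varepsilon^2.\tag{6}$$

For NT$_q$, the vector $x^{(p+1)}-x_S$ equals $d$ on $\Lambda_{p+1}$. By (2), the middle term of $V_{p+1}$ is then at most $c\vartheta^2$. The same bound is trivial if $c=0$. Hence (P) and (4) give
$$\begin{aligned}
V_{p+1}-V_p&\le(\mu+c)(\vartheta^2-\gamma^2\|h\|^2)+2\varepsilon\|h\|+2\varepsilon^2\\
&\le-2a\|h\|^2+6\varepsilon\|h\|+6\varepsilon^2\\
&\le-a\|h\|^2+(9/a+6)\varepsilon^2.
\end{aligned}$$
Using (6) and $a<0.281$, we obtain $V_{p+1}\le(1-a/2)V_p+12\varepsilon^2/a$. Iterating and applying (6) again yields
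$$\|x^{(p)}-x_S\|^2\le8(1-a/2)^{p-p_0}\|x^{(p_0)}-x_S\|^2+(44+96/a^2)\varepsilon^2.$$
Since $44a^2<4$, this implies (5). $\square$

We can now state the result for NT and NT$_q$.

**Theorem III.4.** *Suppose that $\delta_{3k}<0.507$. Let $\{x^{(p)}\}$ be generated by NT or NT$_q$ with $\lambda=1$. Assume that $g_\alpha$ is concave or, more generally, that (P) holds. Then (5) holds with $a=0.507^2-\delta_{3k}^2$.*

The proof is given in Appendix A. For the pursuit algorithms, the orthogonal projection allows parameters that lead to the exact threshold. For $0<\gamma<1$, define
$$\psi_\gamma(\sigma)=\frac{\sqrt{1+\sigma^2}\,\big(2\gamma+(1+\gamma)\sigma^2\big)}{2(1-\gamma)}-(1+\gamma)\sigma,\qquad \Psi(\gamma)=\min_{\sigma\ge0}\psi_\gamma(\sigma).$$
We use the abbreviations
$$\ell=1+\gamma,\quad K=\frac{2\gamma}{1-\gamma},\quad\kappa=K+1,\quad b=1+\sigma^2,\quad X=\frac{K+\kappa\sigma^2}{2}.$$

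**Lemma III.5.** *The function $\Psi(\gamma)-\sqrt{1-\gamma^2}$ is strictly increasing on $(0,1)$. It has a unique zero $\delta^*$, and $0.526<\delta^*<0.527$. For $\gamma\in[0.526,0.527]$, the minimizer $\sigma$ of $\psi_\gamma$ lies in $(0.3,1/3)$ and satisfies*
$$\Psi(\gamma)=\sqrt b\,X-\ell\sigma,\qquad \ell=\frac{\sigma X}{\sqrt b}+\kappa\sigma\sqrt b,\qquad X<1.3.\tag{7}$$

The proof is given in Appendix B. Numerically, $\delta^*\approx0.5262$.

**Lemma III.6.** *Let $\gamma=\delta^*$, and let $\sigma$ minimize $\psi_\gamma$. Put*
$$s=\sigma\sqrt b,\qquad t=1-s,\qquad\mu=\frac{b^2}{1-\gamma},\qquad\beta=\ell b,\qquad c=0.$$
*If $[A^T(y-Av)]_\Lambda=0$, then (3) holds for all $i\in S\cup\Lambda\cup J$.*

*Proof.* Fix $i$ and omit it from the notation. Set $r=(d-h)/\ell$, $\xi=h+r$ and $\Delta=z-h$. Then
$$\gamma h+d=\ell\xi,\qquad \gamma^2h^2-d^2=-\ell(1-\gamma)\,\xi(\xi+Kr).$$
We also have $b^2-s^2=b$ and $s^2+b^2K=2bX$. Substitution gives
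$$\begin{aligned}
Q/\ell&=\Delta^2-2r\Delta+2s\xi\Delta+s^2\xi(\xi-r)-b^2\xi(\xi+Kr)\\
&=\Delta^2-2r\Delta+2s\xi\Delta-b\xi^2-2bX\xi r.
\end{aligned}$$
We must show that $Q/\ell\le b(1_S(i)-1_J(i))u^2$. Note that $\ell r=[A^T(y-Av)]_i$. Thus $r=0$ and $\xi=h=d$ on $\Lambda$, while $u=\ell r$ outside $\Lambda$.

*Case 1: $i\in\Lambda\cap J$.* Here $\Delta=0$, so $Q/\ell=-bh^2\le0$. If $i\notin S$, then $h=u$ and $Q/\ell=-bu^2$.

*Case 2: $i\in\Lambda\setminus J$.* Here $\Delta=-u$, so
$$Q/\ell=u^2-2shu-bh^2\le(1+s^2/b)u^2=bu^2.$$
If $i\notin S$, then $h=u$ and $Q/\ell=(1-2s-b)u^2\le0$.

*Case 3: $i\in J\setminus\Lambda$.* Here $\Delta=\ell r$. By the definition of $\delta^*$, we have $2\ell-\ell^2=1-\gamma^2=\Psi(\gamma)^2$. By (7), $bX-s\ell=\sqrt b\,\Psi(\gamma)$. Therefore
$$Q/\ell=-\big(\Psi(\gamma)\,r+\sqrt b\,\xi\big)^2\le0.$$
If $i\notin S$, then $h=0$ and $\xi=r$. Since $\Psi(\gamma)>0.84>\gamma\sqrt b$, we then get $Q/\ell\le-b\ell^2r^2=-bu^2$.

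*Case 4: $i\in S\setminus(\Lambda\cup J)$.* Here $\Delta=0$. Since $X<\ell$,
$$Q/\ell=-b\xi^2-2bX\xi r\le bX^2r^2\le bu^2.\qquad\square$$

**Theorem III.7.** *Suppose that $\delta_{3k}<\delta^*$. Let $\{x^{(p)}\}$ be generated by NTP or NTP$_q$ with $\lambda=1$. Assume that $g_\alpha$ is concave or, more generally, that (P) holds. Then (5) holds with $a=(\delta^*)^2-\delta_{3k}^2$.*

*Proof.* The normal equations give $[A^T(y-Ax^{(p)})]_{\Lambda_p}=0$ for $p\ge p_0$, so Lemma III.6 applies. By Lemma III.5, its parameters satisfy $0.64<t<1$ and $2<\mu<3$. The result follows from Lemma III.3. $\square$

**Corollary III.8.** *Let $x$ be $k$-sparse and $y=Ax$. Suppose that $\lambda=1$ and that (P) holds.*

*(i) If $\delta_{3k}<0.507$, then NT$_q$ converges linearly to $x$.*

*(ii) If $\delta_{3k}<\delta^*$, then NTP$_q$ reaches $x$ in finitely many iterations.*

*(iii) If $\delta_{3k}<\delta^*$ and the iterates of NT$_q$ converge, then their limit is $x$.*

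*Proof.* Here $\varepsilon=0$. Statements (i) and (ii) follow from (5), since NTP$_q$ has only finitely many possible iterates.

For (iii), let $x^{(p)}\to v$, so that $u^{(p)}\to u=v+A^T(y-Av)$. Choose a subsequence along which $L_k(u^{(p)})=J$ and $\Lambda_{p+1}=\Lambda$ are constant. In the limit, $J$ indexes $k$ largest magnitudes of $u$, and $v=u_\Lambda$. Hence $[A^T(y-Av)]_\Lambda=0$. Property (P) and Lemmas III.2 and III.6 now give
$$0\le R(u_J)-R(v)\le-\mu\big((\delta^*)^2-\delta^2\big)\|v-x\|^2.$$
Thus $v=x$. $\square$

For compressible signals we use the inequality $\|Av\|\le\sqrt{1+\delta_k}\,(\|v\|+\|v\|_1/\sqrt k)$, valid for every $v$ [15, Proposition 3.5]. Applying it to $x_{\overline S}$ and substituting into (5) gives the following stability bound.

**Corollary III.9.** *Under the hypotheses of Theorem III.4 or III.7, with the corresponding $a$ and for $p\ge p_0$,*
$$\|x^{(p)}-x\|\le3\left(1-\frac a2\right)^{(p-p_0)/2}\|x^{(p_0)}-x_S\|+\frac{16}{a}\left(\|x_{\overline S}\|+\frac{\|x_{\overline S}\|_1}{\sqrt k}+\|\nu\|\right).$$

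We have not optimized the rate in (5). For small $\delta_{3k}$, the one-step factors of [1] remain valid and are smaller.

## IV. Optimality of the Bound

The equality cases in Lemma III.6 suggest how the algorithms can fail. Hard thresholding brings in a missing index of the signal but discards another one. The inner iteration then undoes this exchange, while a false index stays in the support.

**Theorem IV.1.** *Let $k\ge3$ and $\bar\delta>\delta^*$. There exist a matrix $A$ with $\delta_{3k}<\bar\delta$ and $m/n$ arbitrarily small, a $k$-sparse signal $x$, a vector $v\ne x$, and a fixed binary regularization of the form (1) with the following property. For $y=Ax$, $x^{(0)}=0$, $\lambda=\alpha=1$ and every $q\ge1$, the function $g_\alpha$ is strictly concave at every iteration, and both NT$_q$ and NTP$_q$ produce $x^{(p)}=v$ for all $p\ge1$. No tie occurs in any selection.*

The proof is given in Appendix C. It follows that the constant in Theorem III.7 is optimal, as is the one in Corollary III.8(iii). The constant in Theorem III.4 cannot be increased by $0.02$.

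Since $\delta^*<1/\sqrt3$, these examples include matrices on which IHT and HTP recover every $k$-sparse signal [5], [6]. Thus lowering the residual relative to hard thresholding can destroy recovery.

Optimality here refers to the class of regularizations admitted in the theorems of [1]. A particular regularization may do better, as the next section shows for NT.

## V. Further Discussion on Regularization and Parameters

A constant steplength $\lambda$ is equivalent to a unit steplength for the data $(\sqrt\lambda A,\sqrt\lambda y)$ and the parameter $\lambda\alpha$. This scaling preserves (P). Hence Theorems III.4 and III.7 extend to steplength $\lambda$, with $\delta_{3k}$ replaced by $|1-\lambda|+\lambda\delta_{3k}$ and $\nu'$ replaced by $\sqrt\lambda\,\nu'$.

Now let $\phi$ have the form (1), with nonnegative weights such that
$$\alpha\pi_i\ge\theta\,(u_i^{(p)})^2\quad\text{for all }i\text{ and }p.\tag{8}$$
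The experiments in [1] use $\pi_i=(u_i^{(p)})^2$, for which $\theta=\alpha$. If $u^{(p)}$ has no zero entry, concavity then requires $\alpha\ge\lambda_{\max}(A^TA)$, and this eigenvalue is at least $(1-\delta_1)n/m$. The next result shows that a constant $\alpha$ suffices. Define
$$\chi=\theta-1\quad\text{if }q=1,\qquad\chi=\theta-1-2\delta\quad\text{if }q>1.$$

**Proposition V.1.** *Assume (8), and let $\lambda>0$. If $\theta\ge1+\delta_{2k}$, then (P) holds. If $\chi>0$, then $\Delta=u^{(p)}\otimes(w^+-w^-)$ satisfies*
$$(1+\chi)\|\Delta\|^2\le2\Delta^TA^T\big(y-A\mathcal H_k(u^{(p)})\big).\tag{9}$$

*Proof.* Consider an inner iteration $w\to w'$, and put $\Delta'=u^{(p)}\otimes(w'-w)$. For binary vectors, $\nabla\phi(w)^T(w'-w)=\sum_i\pi_i|w_i'-w_i|$. Since $\nabla g_\alpha(w)^T(w'-w)\le0$, condition (8) gives
$$\nabla f(w)^T(w'-w)\le-\theta\|\Delta'\|^2.$$
For $q=1$, this is (9). Adding $\|A\Delta'\|^2$ to both sides gives
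$$f(w')-f(w)\le-(\theta-1-\delta_{2k})\|\Delta'\|^2,$$
which proves the first assertion.

For $q>1$, sum this inequality over the inner iterations. Every coordinate in which $w^+$ and $w^-$ differ has changed at least once, so $\sum\|\Delta'\|^2\ge\|\Delta\|^2$. Thus $f(w^+)-f(w^-)\le-(\theta-1-\delta)\|\Delta\|^2$. Expanding the left side and using $\|A\Delta\|^2\ge(1-\delta)\|\Delta\|^2$ gives (9). $\square$

In particular, Theorems III.4 and III.7 apply whenever $\theta\ge1.53$, with or without concavity. Larger values of $\theta$ give more.

**Theorem V.2.** *Assume (8) and $\delta<1$. In each case below,*
$$\|x^{(p+1)}-x_S\|\le\rho\|x^{(p)}-x_S\|+C\varepsilon\qquad(p\ge p_0),$$
*where $C$ depends only on $\delta$, $\chi$ and $\lambda$.*

*(i) For NT$_q$ with $\lambda=1$ and $\chi>0$, one may take $\rho=\omega\delta\sqrt{1+\delta^2/\chi}$.*

*(ii) For NTP$_q$ with any $\lambda\ge1$ and $\chi>1$, one may take*
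$$\rho=\delta\sqrt{\frac{1+\lambda^2}{1-\delta^2}\left(1+\frac{8(1+\delta)^2}{(\chi-1)^2}\right)}.$$

The proof is given in Appendix D. For $\theta=5$, part (i) gives $\rho<1$ when $\delta_{3k}\le0.59$ for NT, and when $\delta_{3k}\le0.58$ for every NT$_q$. As $\theta\to\infty$, the condition tends to the IHT bound $(\sqrt5-1)/2$ of [6]. Part (ii) covers NTP with $\lambda=2$ and $\alpha=5$, the values used in the experiments of [1], when $\delta_{3k}\le0.27$.

## VI. Conclusions

With unit steplength and a concave regularized objective, the optimal RIP bound of order $3k$ for NTP and NTP$_q$ is $\delta^*\approx0.5262$. For NT and NT$_q$ we have not determined the exact constant, but have shown that it lies in $[0.507,\delta^*]$. By Corollary III.8(iii), any failure of exact recovery below $\delta^*$ would have to come from a nonconvergent sequence. Whether such a sequence exists remains open.

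## Appendix A: Proof of Theorem III.4

Take
$$\gamma=0.507,\quad t=\tfrac12,\quad\mu=2.89,\quad c=0.28,\quad\beta=1.975.$$
By Lemma III.3, it suffices to verify (3). Fix $i\in S\cup\Lambda\cup J$ and omit the index. Expanding $Q$ gives
$$Q+c\gamma^2h^2\le1.507z^2-z(0.507h+d)+1.25hd-0.0584h^2-2.89d^2,$$
where the only rounding replaces $-0.05840467$ by $-0.0584$.

Let $E$ be the left side of (3) minus its right side. If $i\notin S\cup\Lambda$, then $h=0$. Thus $1_\Lambda(i)h^2=h^2$ for every $i\notin S$.

In four of the five possible cases, substitution gives $E\le-a_1d^2+a_2hd-a_3h^2$ with the following coefficients.

| Location of $i$ | Relations | $a_1$ | $a_2$ | $a_3$ | $a_2^2$ | $4a_1a_3$ |
|---|---|---|---|---|---|---|
| $S\cap J$ | $z=d$ | $2.383$ | $0.743$ | $0.0584$ | $0.552049$ | $>0.5566$ |
| $J\setminus S$ | $z=u=d$ | $0.408$ | $0.743$ | $0.3384$ | $0.552049$ | $>0.5522$ |
| $\Lambda\setminus(S\cup J)$ | $z=0$ | $2.89$ | $1.25$ | $0.3384$ | $1.5625$ | $>3.9$ |
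| $S\setminus(\Lambda\cup J)$ | $z=h,\ u=d-h$ | $4.865$ | $4.2$ | $1.0334$ | $17.64$ | $>20$ |

In each row $a_2^2<4a_1a_3$, so $E\le0$.

In the remaining case, $i\in(S\cap\Lambda)\setminus J$ and $z=d-u$. Hence
$$E\le-2.383d^2+0.743hd-0.3384h^2-u(2.014d-0.507h)-0.468u^2.$$
The last two terms sum to at most $(2.014d-0.507h)^2/1.872$. Therefore
$$1.872\,E\le-0.40478d^2-0.6513hd-0.3764h^2.$$
The right side is nonpositive, because $0.6513^2<0.43<4(0.40478)(0.3764)$. This proves (3). $\square$

## Appendix B: Proof of Lemma III.5

We have $\psi_\gamma(\sigma)=\sqrt b\,X-\ell\sigma$. Its derivatives are
$$\psi_\gamma'(\sigma)=\frac{\sigma X}{\sqrt b}+\kappa\sigma\sqrt b-\ell,\qquad\frac{\partial\psi_\gamma}{\partial\gamma}=\frac{b^{3/2}}{(1-\gamma)^2}-\sigma>0.$$
The first derivative increases strictly from $-\ell$ to $\infty$ on $\sigma\ge0$. Thus $\psi_\gamma$ is strictly convex, and its unique minimizer depends continuously on $\gamma$. It follows that $\Psi$ is continuous and strictly increasing. The two identities in (7) also follow.

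Let $\gamma\in[0.526,0.527]$, so that $3.219<\kappa<3.229$. At $\sigma=1/3$, we have $1.054<\sqrt b<1.055$ and $1.288<X<1.294$. These bounds give
$$0<\psi_\gamma'(1/3)<0.02,\qquad\psi_\gamma'(0.3)<0.3\,(1.294+3.229\cdot1.055)-1.526<0.$$
The minimizer therefore lies in $(0.3,1/3)$, where $X<1.3$. By convexity,
$$\psi_\gamma(1/3)-0.001\le\Psi(\gamma)\le\psi_\gamma(1/3).$$
Finally, direct evaluation gives
$$\psi_{0.526}(1/3)<0.8497<\sqrt{1-0.526^2},\qquad\psi_{0.527}(1/3)-0.001>0.853>\sqrt{1-0.527^2}.$$
Hence the unique zero lies in $(0.526,0.527)$. $\square$

## Appendix C: Proof of Theorem IV.1

Fix $\gamma$ with $\delta^*<\gamma<\min\{\bar\delta,0.527\}$, and let $\sigma$ minimize $\psi_\gamma$. By Lemma III.5, $\Psi(\gamma)>\sqrt{1-\gamma^2}$.

*Step 1: A three-dimensional Gram matrix.* Define
$$\xi_3=\Psi(\gamma)/\sqrt b,\qquad\tau=\sqrt{X\xi_3},\qquad\xi=(\tau,\ \sigma\tau/\sqrt b,\ \xi_3)^T.$$
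By (7), $\xi_3=X/b-\kappa\sigma^2$. In particular, $0<\tau<X<\ell$. Moreover,
$$\|\xi\|^2=\xi_3\left(X+\frac{\sigma^2X}{b}+\frac Xb-\kappa\sigma^2\right)=K\xi_3.$$
Hence the matrix
$$M_0=\ell\left(I_3-\frac{\xi\xi^T}{\kappa\xi_3}\right)$$
has eigenvalues $1+\gamma,\ 1+\gamma,\ 1-\gamma$. It also satisfies $M_0(\xi+e_3)=\ell e_3$ and $(M_0)_{23}<0$.

Let $\Delta_0=(0,\tau,-\ell)^T$. By (7), $\xi^T\Delta_0=-\kappa\sigma\sqrt b\,\xi_3$. Consequently,
$$\begin{aligned}
\Delta_0^TM_0\Delta_0-2\ell^2&=\ell\big(\xi_3(X-\kappa\sigma^2b)+\ell^2-2\ell\big)\\
&=\ell\big(\Psi(\gamma)^2-(1-\gamma^2)\big)>0.
\end{aligned}\tag{10}$$

*Step 2: The data for $k=3$.* For small $\eta>0$, define
$$B=\big[\,I_3,\ -\eta(1,\eta-1,0)^T\,\big]\in\mathbb R^{3\times4},\qquad M=I_4-B^T(I_3-M_0)B.$$
The leading $3\times3$ block of $M$ is $M_0$, and $M\to\operatorname{diag}(M_0,1)$ as $\eta\to0$. Thus the spectral norm of $M-I_4$ is less than $\min\{\bar\delta,1\}$ for small $\eta$. Put
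$$A=M^{1/2},\qquad h=\ell M^{-1}e_3,\qquad v=h_1(1,\ \eta-1,\ 0,\ 1/\eta)^T,\qquad x=v-h.$$
Then $h_1\to\tau$ as $\eta\to0$. The signal $x$ is $3$-sparse because $x_1=0$, and $v\ne x$.

Since $Bv=0$, we have $Mv=v$. With $y=Ax$, this gives
$$A^T(y-Av)=-\ell e_3,\qquad A^Ty=v-\ell e_3.$$
The gradient steps from $0$ and from $v$ therefore produce the same vector
$$u=\big(h_1,\ -(1-\eta)h_1,\ -\ell,\ h_1/\eta\big)^T.$$
For small $\eta$, its second entry has strictly the smallest magnitude, so $w^-=(1,0,1,1)^T$.

Let $\bar w=(1,1,0,1)^T$, so that $u\otimes\bar w=v$. The vector $\Delta=u\otimes w^--v$ tends to $(\Delta_0^T,0)^T$ as $\eta\to0$. By (10),
$$D:=f(w^-)-f(\bar w)=2\Delta^TMh+\Delta^TM\Delta=\Delta^TM\Delta-2\ell^2>0$$
for small $\eta$. Fix $\eta$ so that all these properties hold.

*Step 3: General dimensions.* Choose a matrix $A'$ with $\delta_{3k}(A')\le1/2$, with arbitrarily many columns and an arbitrarily small ratio of rows to columns. Suitably scaled Gaussian matrices provide such examples [2, Theorem 9.2].

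Replace $A$ by $\operatorname{diag}(M^{1/2},I_{k-3},A')$, which has $\delta_{3k}<\bar\delta$. Append $k-3$ entries equal to $2$, followed by zeros, to both $x$ and $v$. The vector $u$ acquires the same entries. The vectors $w^-$ and $\bar w$ acquire $k-3$ ones followed by zeros, and $D$ is unchanged.

*Step 4: The regularization.* Let $G=\operatorname{diag}(u)A^TA\operatorname{diag}(u)$, so that $\nabla^2f=2G$. Since $u_2,u_3<0$ and $M_{23}<0$, we have $G_{23}<0$. In (1), take
$$\pi_j=G_{jj}+|G_{23}|+D/4\quad(j=2,3),\qquad\pi_j=W\quad(j\ne2,3),$$
where $W$ is large.

The block of $\operatorname{diag}(\pi)-G$ indexed by $\{2,3\}$ is positive definite, by strict diagonal dominance. Taking a Schur complement shows that the whole matrix is positive definite for large $W$. Hence $\nabla^2g_1=2(G-\operatorname{diag}(\pi))$ is negative definite.

Let $w\in\{w^-,\bar w\}$ and $j\notin\{2,3\}$. The $j$th entry of $\nabla g_1(w)$ is $\partial_jf(w)+W(1-2w_j)$. For large $W$, an inner iteration therefore leaves all these coordinates unchanged and selects exactly one of the indices $2$ and $3$.

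To see which one, note that $\bar w-w^-=e_2-e_3$ and
$$(e_2-e_3)^TG(e_2-e_3)=\pi_2+\pi_3-D/2.$$
Expanding the quadratic $f$ at $w^-$ and at $\bar w$ gives
$$\nabla g_1(w^-)^T(e_2-e_3)=-D/2<0,\qquad\nabla g_1(\bar w)^T(e_2-e_3)=-3D/2<0.$$
Index $2$ is selected in both cases, so $w^+=\bar w$ for every $q$.

Thus NT$_q$ maps both $0$ and $v$ to $v$. Since $A^T(y-Av)$ vanishes on the support of $v$, the vector $v$ is the unique least-squares solution on that support. Hence NTP$_q$ does the same. $\square$

## Appendix D: Proof of Theorem V.2

Write $v=x^{(p)}$, $u=u^{(p)}$, $\Lambda=\Lambda_p$, $J=L_k(u)$ and $J'=\operatorname{supp}(w^+)$, so that $\Delta=u_{J'}-u_J$. Let $h=v-x_S$ and $d=(I-A^TA)h+\zeta$. Inequality (2) remains valid.

(i) With $z=u_J-x_S$, we have $x^{(p+1)}-x_S=z+\Delta$ and
$$A^T(y-Au_J)=-z+(I-A^TA)z+\zeta.$$
Apply (9), and then Lemma III.1 on $S\cup J\cup J'$. This gives
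$$\|z+\Delta\|^2\le\|z\|^2+2(\delta\|z\|+\varepsilon)\|\Delta\|-\chi\|\Delta\|^2\le\|z\|^2+\frac{(\delta\|z\|+\varepsilon)^2}{\chi}.$$
Therefore $\|z+\Delta\|\le\sqrt{1+\delta^2/\chi}\,\|z\|+\varepsilon/\sqrt\chi$.

By [6, Lemma 2.2] (see also [7]), every vector $u$ satisfies $\|\mathcal H_k(u)-x_S\|\le\omega\|(u-x_S)_{S\cup L_k(u)}\|$. Thus $\|z\|\le\omega\vartheta$, which proves (i).

(ii) Put $\hat u=v+A^T(y-Av)=x_S+d$. By the normal equations, $u=\hat u=v$ on $\Lambda$, while $u=\lambda\hat u$ outside $\Lambda$. Each $\hat u_i$ therefore lies between $0$ and $u_i$, and hence
$$\Delta^T(\hat u-u_J)=\sum_{i\in J'\setminus J}u_i\hat u_i+\sum_{i\in J\setminus J'}u_i(u_i-\hat u_i)\le\|\Delta\|^2.$$
We also have $A^T(y-Au_J)=\hat u-u_J+(I-A^TA)(u_J-v)$. Inequality (9) and Lemma III.1 on $\Lambda\cup J\cup J'$ now give
$$(\chi-1)\|\Delta\|\le2\delta\|u_J-v\|.$$
Here $u_J-v=u_{J\setminus\Lambda}-u_{\Lambda\setminus J}$, and $\|u_{\Lambda\setminus J}\|\le\|u_{J\setminus\Lambda}\|=\lambda\|(d-h)_J\|$. Consequently,
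$$\frac{\|\Delta\|}{\lambda}\le\frac{2\sqrt2\,\delta}{\chi-1}\big((1+\delta)\|h\|+\varepsilon\big).\tag{11}$$

Next,
$$\|u_{S\setminus\Lambda_{p+1}}\|^2=\|u_{S\setminus J'}\|^2\le\|u_{S\setminus J}\|^2+\|\Delta\|^2\le\lambda^2\|d_{J\setminus S}\|^2+\|\Delta\|^2.$$
Since $x_S=\hat u-d$, the Cauchy–Schwarz inequality and (2) yield
$$\|x_{S\setminus\Lambda_{p+1}}\|\le\|d_S\|+\|u_{S\setminus\Lambda_{p+1}}\|\le\sqrt{1+\lambda^2}\,\sqrt{\vartheta^2+\|\Delta\|^2/\lambda^2}.\tag{12}$$

We finish with the projection argument of [5]. Let $H=\|x^{(p+1)}-x_S\|$. The normal equations and Lemma III.1 give $H^2\le\|x_{S\setminus\Lambda_{p+1}}\|^2+(\delta H+\varepsilon)^2$, and so
$$H\le\frac{\|x_{S\setminus\Lambda_{p+1}}\|}{\sqrt{1-\delta^2}}+\frac{\varepsilon}{1-\delta}.$$
Combining this with (11) and (12) proves (ii). $\square$
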